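# Error Guarantees for Local Robustness Quantification in Bayesian Networks of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness quantification scores a prediction by how far the local models of a classifier can be perturbed before the prediction changes. We prove that this score controls the probability of error, with no correction for the size of the model. Let a Bayesian network with a correct graph be learned from $n$ instances, and let each local model lose up to $\delta\geq 8$ in log-likelihood. The probability that a given suboptimal class is predicted robustly is then at most $10\ln(1+4n)e^{-\delta}$. This holds for every graph, all finite alphabets and arbitrarily unlikely evidence, although the perturbation need not contain the true network. For naive Bayes classifiers and generative forests, we obtain bounds that require neither a correct model nor the logarithmic factor. We also show that the rate $e^{-\delta}$ is optimal, and that the usual uncertainty measures and global likelihood thresholds admit no such guarantee.

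**Keywords:** trustworthy classification, credal networks, naive Bayes classifier, generative forests, finite-sample guarantees

## 1. Introduction

Suppose that a hospital learns a Bayesian network from its patient records. The network has a million local distributions, each with a 99.99% confidence region. A new patient arrives, and the diagnosis stays the same however these distributions are varied within their regions. Should the doctor be reassured? As many as a hundred of the regions can be expected to miss their target, so the true network is probably not among those that were checked. Must all the regions then be widened? And widened again whenever a variable is added?

These questions concern the foundations of Robustness Quantification (RQ), which scores a prediction by the size of the smallest perturbation that overturns it. RQ has been developed for graphical models (De Bock et al., 2014), Generative Forests (GeFs) (Correia et al., 2020) and the Naive Bayes Classifier (NBC) (Detavernier and De Bock, 2025). Detavernier and De Bock (2026) compute this score for general local perturbations, observe that it tracks accuracy, and ask which perturbations should be used. The link with accuracy in this literature is experimental.

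We prove such a link for local Kullback–Leibler (KL) balls. To reach error probability $\alpha$ per competing class, a radius of
$$\delta=\ln(1/\alpha)+\ln\ln(1+4n)+O(1)$$
suffices for every Bayesian network. The same radius turns the lower and upper conditional probabilities of the resulting credal network (Cozman, 2000) into confidence limits.

The standard finite-sample argument requires every ball to contain its true local model. For $M$ local models with $k$ outcomes each, this takes a radius of order $k+\ln(M/\alpha)$ (Agrawal, 2020). Smaller sets are known to suffice in other settings: asymptotically, in empirical likelihood (Owen, 2001), and for special systems, in reliability theory (Gnedenko et al., 1999). Petrik and Russel (2019) construct smaller Bayesian sets for decision processes, but still divide $\alpha$ among the local models. The closest finite-sample result is that of Ming et al. (2026), who prove that radius $\ln(1/\alpha)$ suffices for a linear function of one distribution. A conditional probability in a network is instead a ratio of two polynomials of unbounded degree in many distributions, and both can be exponentially small. To our knowledge, ours is the first guarantee for local perturbations of such ratios that is free of $M$ and $k$.

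## 2. Learning Local Models: Setting and Notation

Let $\mathcal C$ be a finite set of classes. An instance is described by the values $\boldsymbol f$ of some or all of its discrete features; missing features are summed out. We write $\Sigma_\Omega$ for the set of mass functions on a finite set $\Omega$, and $e_\omega$ for the unit mass at $\omega$. For vectors on $\Omega$, we let $m\cdot w=\sum_\omega m(\omega)w(\omega)$ and $|m|=\sum_\omega m(\omega)$. Inequalities between vectors hold coordinatewise.

A classifier is built from *local models* $v=1,\dots,M$ with finite outcome sets $\Omega_v$. Every choice $q=(q_1,\dots,q_M)$ with $q_v\in\Sigma_{\Omega_v}$ determines a joint mass function $p_q$. The true local models are $\theta=(\theta_1,\dots,\theta_M)$. Local model $v$ is estimated by the relative frequencies $\hat\theta_v$ of a sample of size $n_v$, with $\hat\theta_v$ arbitrary if $n_v=0$. The prediction $\hat c$ maximizes $p_{\hat\theta}(c,\boldsymbol f)$. We call a class *optimal* if it maximizes $p_\theta(c,\boldsymbol f)$.

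The local samples are *sequential* if there are $\sigma$-fields $\mathcal G_0\subseteq\dots\subseteq\mathcal G_M$ such that, for every $v$:

- $n_v$ is $\mathcal G_{v-1}$-measurable, and the sample of $v$ is $\mathcal G_v$-measurable;
- given $\mathcal G_{v-1}$, this sample consists of $n_v$ independent draws from $\theta_v$.

The symbols $\mathbb P$ and $\mathbb E$ refer to the randomness of the training data.

## 3. Robustness and Errors

We perturb every local model separately, by an amount that reflects its sample size.

**Definition 1.** For $\delta\ge0$, let
$$\mathcal Q_v^\delta=\{q_v\in\Sigma_{\Omega_v}: n_v\,\mathrm{KL}(\hat\theta_v\|q_v)\le\delta\},$$
with $\mathcal Q_v^\delta=\Sigma_{\Omega_v}$ if $n_v=0$. The ***local KL perturbation*** is $\mathcal Q^\delta=\prod_v\mathcal Q_v^\delta$.

The next definition applies the notion of robustness of Detavernier and De Bock (2026) to this family. Their methods for NBCs and GeFs allow arbitrary local perturbations, so they can be used to compute it.

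**Definition 2.** The prediction $\hat c$ is ***$\delta$-robust*** if $p_q(\hat c,\boldsymbol f)>p_q(c,\boldsymbol f)$ for all $c\ne\hat c$ and all $q\in\mathcal Q^\delta$. Its ***robustness value*** $r(\boldsymbol f)$ is the infimum of the $\delta$ for which it is not $\delta$-robust. The ***robust error probability*** is
$$\mathrm{err}_\delta(\boldsymbol f)=\mathbb P(\hat c\text{ is $\delta$-robust and not optimal}).$$

A bound on $\mathrm{err}_\delta(\boldsymbol f)$ also bounds the probability that a suboptimal prediction has $r(\boldsymbol f)>\delta$. To obtain one, we must find an element of $\mathcal Q^\delta$ that ranks two classes as $\theta$ does. We construct it one local model at a time, using the following lemma, which is proved in Appendix A.

**Lemma 3.** *Let $\delta\ge7.7$ and $\kappa=7.5e^{-\delta}$. Consider a single local model, with an i.i.d. sample of size $n\geq0$ from $\theta\in\Sigma_\Omega$, and let $w:\Omega\to\mathbb R$ satisfy $\theta\cdot w=1$. Then there are an event, called failure, and a vector $m\ge0$, both determined by the sample, such that:*

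1. *on failure, $m=0$;*
2. *otherwise, $m\cdot w=1$ and $m/|m|\in\mathcal Q^\delta$;*
3. *if $\varphi$ is the probability of failure, then $\mathbb E[m]\le\big(1-(1+1/\kappa)\varphi\big)\theta$.*

So $m$ reproduces one linear function of $\theta$ exactly, and any risk of failure comes with a much larger reduction in the expectation of all its coordinates. This reduction replaces the union bound.

We call $A$ a *nonnegative multilinear form* if $A(q)=\sum_x a(x)\prod_v q_v(x_v)$, where $x$ ranges over $\prod_v\Omega_v$ and all $a(x)\ge0$.

**Theorem 4.** *Let the local samples be sequential, and let $A$ and $B$ be nonnegative multilinear forms with $A(\theta)>B(\theta)$. Then for $\delta\ge7.7$ and $\kappa=7.5e^{-\delta}$,*
$$\mathbb P\big(A(q)>B(q)\text{ for some }q\in\mathcal Q^\delta\big)\ \ge\ \Big(1-\frac{B(\theta)}{A(\theta)}\Big)^{\kappa}.$$

**Proof.** Extend $A$, $B$ and $D=A-B$ to unnormalized vectors by the same formulas. We construct $m_1,m_2,\dots$ until a failure occurs, and let $S_v$ be the event that the first $v$ steps succeed. On $S_v$ we maintain
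$$D(m_1,\dots,m_v,\theta_{v+1},\dots,\theta_M)=D(\theta).\tag{1}$$
On $S_{v-1}$, the function
$$w(\omega)=D(m_1,\dots,m_{v-1},e_\omega,\theta_{v+1},\dots,\theta_M)/D(\theta)$$
is $\mathcal G_{v-1}$-measurable and satisfies $\theta_v\cdot w=1$. We apply Lemma 3 conditionally on $\mathcal G_{v-1}$, obtaining $m_v$ and a conditional failure probability $\varphi_v$. Property 2 preserves (1). On $S_M$, the vectors $q_v=m_v/|m_v|$ therefore form an element of $\mathcal Q^\delta$ with $D(q)>0$.

It remains to bound $\mathbb P(S_M)$. On $S_v$, let
$$Z_v=A(m_1,\dots,m_v,\theta_{v+1},\dots,\theta_M)/D(\theta).$$
Since $B\ge0$, (1) gives $Z_v\ge1$. Let $Y_v=Z_v^{-\kappa}$ on $S_v$ and $Y_v=0$ elsewhere. Because $A$ has nonnegative coefficients, property 3 gives, on $S_{v-1}$,
$$\mathbb E[Z_v\mathbb I_{S_v}\mid\mathcal G_{v-1}]\le\big(1-(1+1/\kappa)\varphi_v\big)Z_{v-1}.$$
Applying $z^{-\kappa}\ge1+\kappa-\kappa z$ to $z=Z_v/Z_{v-1}$, we find
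$$\mathbb E[Y_v\mid\mathcal G_{v-1}]\ge Y_{v-1}\big[(1+\kappa)(1-\varphi_v)-\kappa+(1+\kappa)\varphi_v\big]=Y_{v-1}.$$
Hence $\mathbb P(S_M)\ge\mathbb E[Y_M]\ge Y_0=(D(\theta)/A(\theta))^\kappa$, as claimed. ∎

Only the ratio $B(\theta)/A(\theta)$ enters this bound. That is why the probability of the evidence will play no role.

## 4. Bayesian Networks

Consider a fixed directed acyclic graph on the class variable and the features. The class variable may be any node. There is one local model for each variable and each configuration of its parents. Its sample consists of the values of that variable in the training instances with that parent configuration.

**Theorem 5.** *Let the training data be $n\geq1$ complete i.i.d. instances from a distribution $p_\theta$ that factorizes according to the graph. Let $\delta\ge8$ and*
$$\eta=10\ln(1+4n)\,e^{-\delta}.$$
*Then the following hold for every $\boldsymbol f$.*

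*(a) $\mathrm{err}_\delta(\boldsymbol f)\le(|\mathcal C|-1)\,\eta$.*

*(b) If $p_\theta(\boldsymbol f)>0$ and $0<p_\theta(c|\boldsymbol f)<1$, then with probability at least $1-2\eta$,*
$$\inf_q p_q(c|\boldsymbol f)<p_\theta(c|\boldsymbol f)<\sup_q p_q(c|\boldsymbol f),$$
*where $q$ ranges over the elements of $\mathcal Q^\delta$ with $p_q(\boldsymbol f)>0$.*

**Proof.** Reveal the training data variable by variable in a topological order, and for each variable, one parent configuration at a time. This makes the local samples sequential.

The probability under $p_q$ of any event is a sum of products in which each local model occurs at most once. Multiplying each product by $|q_v|=1$ for every absent $v$ turns it into a nonnegative multilinear form.

Let $\mathcal C_+$ and $\mathcal C_-$ be disjoint nonempty sets of classes. Let $a,b>0$ be such that $a\,p_\theta(\mathcal C_+,\boldsymbol f)$ is positive and at least $b\,p_\theta(\mathcal C_-,\boldsymbol f)$. We show that, with probability at least $1-\eta$,
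$$a\,p_{q'}(\mathcal C_+,\boldsymbol f)>b\,p_{q'}(\mathcal C_-,\boldsymbol f)\quad\text{for some }q'\in\mathcal Q^\delta.\tag{2}$$

Put $s=e^{-1/(4n)}$. Apply Theorem 4 at radius $\delta-1/4$ to $A(q)=a\,p_q(\mathcal C_+,\boldsymbol f)$ and $B(q)=sb\,p_q(\mathcal C_-,\boldsymbol f)$. Since $B(\theta)/A(\theta)\le s$, there is a $q\in\mathcal Q^{\delta-1/4}$ with $A(q)>B(q)$, except with probability at most
$$1-(1-s)^\kappa\le\kappa\ln\frac1{1-s}\le7.5\,e^{1/4}e^{-\delta}\ln(1+4n)\le\eta.$$

Now change every local model of the class variable as follows: multiply the probabilities of the classes in $\mathcal C_-$ by $s$, and move the freed mass to a class in $\mathcal C_+$. Call the result $q'$. Each $n_v\mathrm{KL}(\hat\theta_v\|q_v)$ grows by at most $n_v\ln(1/s)\le1/4$, so $q'\in\mathcal Q^\delta$. Moreover,
$$p_{q'}(\mathcal C_-,\boldsymbol f)=s\,p_q(\mathcal C_-,\boldsymbol f),\qquad p_{q'}(\mathcal C_+,\boldsymbol f)\ge p_q(\mathcal C_+,\boldsymbol f).$$
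This proves (2).

For (a), let $c^*$ be optimal and $c$ suboptimal, and take $\mathcal C_+=\{c^*\}$, $\mathcal C_-=\{c\}$ and $a=b=1$. When (2) holds, $c$ is not a $\delta$-robust prediction. Summing over $c$ gives (a).

For (b), let $\pi=p_\theta(c|\boldsymbol f)$, and take $\mathcal C_+=\{c\}$, $\mathcal C_-=\mathcal C\setminus\{c\}$, $a=1-\pi$ and $b=\pi$. Then (2) says that $p_{q'}(c|\boldsymbol f)>\pi$. Exchanging the two sides gives the other inequality. ∎

For example, with two classes and $n=10^4$, the radius $\delta=9.3$ keeps the robust error probability below 1% in every network. Where exact credal inference is too expensive, any lower bound on $r(\boldsymbol f)$ inherits the guarantee.

The theorem also bears on accuracy-rejection curves. Draw an independent test instance whose features have an arbitrary distribution on the support of $p_\theta$, and whose class follows $p_\theta(\cdot|\boldsymbol f)$. Accept the prediction if $r(\boldsymbol f)>\delta$. Averaging (a) over $\boldsymbol f$ gives
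$$\Pr(\text{accepted, and }\hat c\text{ errs})\le\Pr(\text{accepted, and the Bayes classifier errs})+(|\mathcal C|-1)\eta,$$
where $\Pr$ covers both the training data and the test instance.

## 5. Naive Bayes Classifier

The independence assumption of the NBC is rarely true, so we now drop it. The data come from an arbitrary distribution, and $\theta$ consists of its class marginal and its class-conditional feature marginals. An optimal class is then one that the NBC would predict with unlimited data. The estimation errors of different features can now be arbitrarily dependent, and the local samples need not be sequential.

We write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions, and $o(y)=y/(1-y)$. The following lemma is proved in Appendix B.

**Lemma 6.** *Let $\delta\ge8$, $0<x<1$ and $K\sim\mathrm{Bin}(n,x)$. Let $L=\min\{y:n\,\mathrm{kl}(K/n\|y)\le\delta\}$, with $L=0$ if $n=0$, and let $R=o(L)/o(x)$. Then there is a constant $d\in[0,1]$ such that*
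$$\mathbb E[(R-1+d)_+]\le16e^{-\delta}d.$$

We combine these inequalities by the subadditivity argument familiar from conditional value-at-risk (Rockafellar and Uryasev, 2000).

**Theorem 7.** *Let an NBC be learned from i.i.d. instances of any distribution that gives every class positive probability. Then for all $\boldsymbol f$ and $\delta\ge8$,*
$$\mathrm{err}_\delta(\boldsymbol f)\le17(|\mathcal C|-1)e^{-\delta}.$$

**Proof.** Fix an optimal $c^*$ and a suboptimal $c$. If $p_\theta(c,\boldsymbol f)=0$, then almost surely $p_{\hat\theta}(c,\boldsymbol f)=0$, and $c$ is not predicted robustly. So assume that $p_\theta(c,\boldsymbol f)>0$.

First condition on the class labels. For each observed feature $i$, let $x_i$ be the true probability of $f_i$ given $c$, and let $x_i'$ be the true probability of a value other than $f_i$ given $c^*$. The corresponding counts are binomial. Let $L_i$ and $L_i'$ be their lower limits as in Lemma 6. By rescaling the remaining outcomes proportionally, we can choose local models in the KL balls that give $f_i$ probability at most $L_i$ given $c$, and at least $1-L_i'$ given $c^*$. Consider
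$$\Delta=\sum_i\ln\frac{L_i}{x_i}+\sum_i\ln\frac{1-x_i'}{1-L_i'}.$$

Terms with $x_i=1$ or $x_i'=0$ are nonpositive, and we drop them. Both $\ln y$ and $-\ln(1-y)$ are increasing concave functions of $o(y)$. Bounding them by their tangents gives $\Delta\le\sum_ja_j(R_j-1)$, with constants $a_j>0$ and variables $R_j$ as in Lemma 6. Therefore $\Delta>0$ implies
$$\sum_ja_j(R_j-1+d_j)_+>\sum_ja_jd_j.$$
By Markov's inequality, this has probability at most $16e^{-\delta}$. If all $d_j$ vanish, it has probability zero.

Next consider the class marginal $\theta_C$. Given the number $h$ of instances in class $c$ or $c^*$, the number $J$ in class $c$ is $\mathrm{Bin}(h,\pi)$, where $\pi=\theta_C(c)/(\theta_C(c)+\theta_C(c^*))$. If $J\le h\pi$, take $q_C=\hat\theta_C$. Otherwise, obtain $q_C$ by dividing the empirical mass of these two classes in the proportions $\pi$ and $1-\pi$. This costs $h\,\mathrm{kl}(J/h\|\pi)$. By Chernoff's bound, the resulting $q_C$ lies in its ball except with probability at most $e^{-\delta}$. In both cases,
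$$q_C(c)/\theta_C(c)\le q_C(c^*)/\theta_C(c^*).$$

Outside the two exceptional events, we have found a $q\in\mathcal Q^\delta$ with
$$\frac{p_q(c,\boldsymbol f)}{p_\theta(c,\boldsymbol f)}\le\frac{p_q(c^*,\boldsymbol f)}{p_\theta(c^*,\boldsymbol f)}.$$
Hence $p_q(c,\boldsymbol f)\le p_q(c^*,\boldsymbol f)$. Summing over $c$ gives the result. ∎

## 6. Generative Forests

A GeF is a uniform mixture of decision trees with a distribution $p_\ell$ at each leaf $\ell$. As in Detavernier and De Bock (2026), the local models are the weights at the internal nodes of the trees. We take the splits and leaf distributions to be fixed, for instance learned on separate data. The weights of all trees are estimated from the same $n$ instances, and $\theta$ consists of the true branching probabilities.

This case is linear, and reduces to the following result of Ming et al. (2026, Corollary 4.5). For an i.i.d. sample of size $n$ in $[0,1]$ with mean $a$ and empirical distribution $\hat P$, there is, with probability at least $1-e^{-\delta}$, a distribution $\pi$ on $[0,1]$ with mean at most $a$ and $n\mathrm{KL}(\hat P\|\pi)<\delta$.

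**Theorem 8.** *Let the weights of such a GeF be learned from i.i.d. instances of any distribution $P$. Then for all $\boldsymbol f$ and $\delta>0$,*
$$\mathrm{err}_\delta(\boldsymbol f)\le(|\mathcal C|-1)e^{-\delta}.$$

**Proof.** Every distribution $\pi$ on the instances induces weights $q^\pi$, which are arbitrary at nodes of probability zero. Let $\hat P$ be the empirical distribution. By data processing and the chain rule,
$$\sum_vn_v\mathrm{KL}(\hat\theta_v\|q_v^\pi)\le n\mathrm{KL}(\hat P\|\pi),$$
where the sum runs over the internal nodes of any one tree. So $n\mathrm{KL}(\hat P\|\pi)\le\delta$ implies $q^\pi\in\mathcal Q^\delta$.

Fix an optimal $c^*$ and a suboptimal $c$. Let $g(x)$ be the average over the trees of $p_\ell(c,\boldsymbol f)-p_\ell(c^*,\boldsymbol f)$, where $\ell$ is the leaf that instance $x$ reaches. Then
$$p_{q^\pi}(c,\boldsymbol f)-p_{q^\pi}(c^*,\boldsymbol f)=\pi\cdot g,\qquad P\cdot g<0.$$

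If $g$ is constant, take $\pi=\hat P$. Otherwise, rescale $g$ affinely to have minimum 0 and maximum 1, and apply the cited result to its sampled values. Moving all mass at unobserved values to 0 increases neither the mean nor the divergence. Lift the resulting distribution to the instances, proportionally to $\hat P$ at each observed value. With probability at least $1-e^{-\delta}$, this gives a $\pi$ with $n\mathrm{KL}(\hat P\|\pi)\le\delta$ and, on the original scale, $\pi\cdot g\le P\cdot g<0$. Then $c$ is not a $\delta$-robust prediction. Summing over $c$ gives the result. ∎

## 7. Sharpness and Other Indicators

Our guarantees carry over to any perturbation that contains $\mathcal Q^\delta$. In particular, let $r_{\mathrm{TV}}$ be the total variation robustness value of Detavernier and De Bock (2026), with balls centred at the relative frequencies. Pinsker's inequality gives $r\ge2(\min_vn_v)\,r_{\mathrm{TV}}^2$, so their score is calibrated too.

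We next show how little room there is for improvement.

**Proposition 9.** *Let $\delta>0$.*

*(a) The supremum of $\mathrm{err}_\delta(\boldsymbol f)$ over sample sizes and correctly specified NBCs with two classes is at least $e^{-\delta}$.*

*(b) For every value $x\in(0,1)$ of $B(\theta)/A(\theta)$, the conclusion of Theorem 4 can fail if $\kappa<e^{-\delta}$.*

**Proof.** For (a), fix $\varepsilon>0$. Take two equiprobable classes and $N=\lceil\ln n\rceil$ binary features, with $\boldsymbol f=(1,\dots,1)$. Given $c_1$, each feature is 1 with probability $(2(\delta+\varepsilon)/n)^{1/N}$, which tends to $1/e$. Given $c_2$, the first feature is 1 with probability $2(\delta+2\varepsilon)/n$, and the others are always 1. Only $c_2$ is optimal.

With probability tending to $e^{-\delta-2\varepsilon}$, no instance of class $c_2$ has first feature 1. On this event, $p_q(c_2,\boldsymbol f)\le(\delta+o_{\mathbb P}(1))/n$ throughout $\mathcal Q^\delta$. By the inequalities of Hoeffding and Pinsker, with probability tending to one, all $N+1$ factors of $p_q(c_1,\boldsymbol f)$ are within $n^{-1/3}$ of their true values throughout $\mathcal Q^\delta$. Then $p_q(c_1,\boldsymbol f)=(\delta+\varepsilon+o(1))/n$. So $\liminf_n\mathrm{err}_\delta(\boldsymbol f)\geq e^{-\delta-2\varepsilon}$.

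For (b), take $M$ binary local models, $A=1$ and $B(q)=\sum_va_vq_v(1)$, where
$$a_v=e^\delta\Big(1-x+\frac{xv+1}M\Big),\qquad\theta_v(1)=\frac x{Ma_v}.$$
Then $B(\theta)=x$. Use $n_v=1$ until a 1 has been observed, and $n_v=n$ afterwards. If the first 1 occurs at $v$, then $q_v(1)\ge e^{-\delta}$, and the later terms of $B(q)$ sum to $x(M-v)/M+o_{\mathbb P}(1)$ as $n\to\infty$. Hence $B\ge1+1/M-o_{\mathbb P}(1)$ throughout $\mathcal Q^\delta$. The probability that no 1 occurs is $\prod_v(1-\theta_v(1))$, which tends to $(1-x)^{e^{-\delta}}$ as $M\to\infty$. ∎

Finally, we compare with two other ways of assessing a prediction. The first consists of the six uncertainty measures used by Detavernier and De Bock (2026), which are continuous functions of the class probabilities of the model and of ten bootstrap replicas. The second is a *global* likelihood threshold, $\sum_vn_v\mathrm{KL}(\hat\theta_v\|q_v)\le\delta$, in the spirit of Antonucci et al. (2011).

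**Proposition 10.** *There are correctly specified NBCs with two classes, indexed by the sample size $n$, and instances $\boldsymbol f$ such that $p_\theta(c_1|\boldsymbol f)\to0$, and yet:*

*(a) the estimated probability of $c_1$ given $\boldsymbol f$ tends to 1 in probability, for the model and for any fixed number of bootstrap replicas;*

*(b) with probability tending to one, $c_1$ is robust under the global threshold, for any sequence $\delta=o(n)$.*

**Proof.** Let $n$ be even. Take equiprobable classes and $n^2$ binary features, with $\boldsymbol f=(1,\dots,1)$. Given $c_1$, each feature is 1 with probability $1/2$. Given $c_2$, the first $n^2/2-\lfloor\sqrt n\rfloor$ features are 1 with probability $1/4$, and the others are always 1. The true log-odds of $c_1$ are $-\lfloor\sqrt n\rfloor\ln4$.

Condition on the labels and, for a replica, on the bootstrap multiplicities. Within either class, the squared normalized multiplicities sum to $\rho=(2j+o_{\mathbb P}(1))/n$, with $j=1$ for the model and $j=2$ for a replica. The relative errors $\xi_i$ of the estimated feature probabilities $x_i$ in that class are independent and centred, with variance $\rho(1-x_i)/x_i$ and fourth moment $O(\rho^2)$. Hoeffding's inequality gives $\max_i|\xi_i|\to0$ in probability. By Taylor expansion and Chebyshev's inequality,
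$$\sum_i\ln(1+\xi_i)=-\frac\rho2\sum_i\frac{1-x_i}{x_i}+o_{\mathbb P}(n).$$
The main term is $-jn$ for $c_1$ and $-3jn/2$ for $c_2$. The estimated log-odds are therefore $jn/2+o_{\mathbb P}(n)$, which proves (a).

Under the global threshold, Pinsker's inequality bounds the sum of the squared changes of the $2n^2+1$ parameters by $O_{\mathbb P}(\delta/n)$. By Cauchy–Schwarz, the absolute changes sum to $O_{\mathbb P}(\sqrt{\delta n})$. All factors of $p_q(c_1,\boldsymbol f)$ and $p_q(c_2,\boldsymbol f)$ stay bounded away from zero, so the log-odds change by $o_{\mathbb P}(n)$. This proves (b). ∎

In this example, all six uncertainty measures report certainty about a prediction that is almost certainly false. For fixed $\delta$, the set $\mathcal Q^\delta$ also misses $\theta$ with probability tending to one. Nevertheless, by Theorem 7, the false prediction is $\delta$-robust with probability at most $17e^{-\delta}$ for every $\delta\ge8$.

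## 8. Conclusion and Future Work

We have shown that robustness with respect to local KL balls is a finite-sample certificate, with a threshold that does not grow with the number of variables, parameters or outcomes. Perturbing the local models separately was introduced for computational reasons. Theorem 5 and Proposition 10 show that it also provides statistical protection that a global threshold lacks.

Our bounds concern estimation error. They do not remove the Bayes error or the bias of a wrong model, and Theorem 5 assumes complete training data and a fixed, correct graph. We have not determined whether its factor $\ln(1+4n)$ is needed for i.i.d. data. Proposition 9(b) shows that it cannot be removed by improving Theorem 4 for general sequential samples. Extensions to learned structures and latent variables are also open.

## Appendix A. Replacing a Single Local Model

The product $V$ below is a truncated version of the one in the dual of a KL projection (Honda and Takemura, 2010). Step 3 is a continuous analogue of the demi-supermartingale argument of Ming et al. (2026). The additional ingredient is an unbiased estimator of $\theta$ whose inner product with $w$ is always exactly one.

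**Proof of Lemma 3.** If $n=0$, take $m=\theta$ and never fail. So let $n\ge1$, denote the sample by $X_1,\dots,X_n$, and discard the outcomes with $\theta(\omega)=0$. Put $T=e^\delta/2.8$. Since $\delta\ge7.7$,
$$T\ge784\qquad\text{and}\qquad 3T/8\ge1+1/\kappa.\tag{3}$$

*Step 1: an unbiased estimator.* Write $\theta(w;S)=\sum_{\omega\in S}\theta(\omega)w(\omega)$. For $\lambda\in[0,1]$, let
$$\beta(\lambda)=\min_{\emptyset\ne S\subseteq\Omega}\frac{1-\lambda\theta(w;S^c)}{\theta(S)},\qquad g_\lambda(\omega)=\big(\beta(\lambda)-\lambda w(\omega)\big)_+.$$
Since $\theta\cdot w=1$, every nonempty $S$ satisfies
$$\sum_{\omega\in S}\theta(\omega)\big(\beta(\lambda)-\lambda w(\omega)\big)\le1-\lambda,$$
with equality exactly for the minimizers. Hence $\theta\cdot g_\lambda=1-\lambda$, and for $\lambda<1$ the set $S_\lambda=\{g_\lambda>0\}$ is a minimizer. Also, $g_0=1$ and $g_1=0$.

The function $\beta$ is concave and piecewise affine. So $\lambda\mapsto g_\lambda(\omega)$ is positive and concave on an interval $[0,\lambda_\omega)$ and zero afterwards, and $\beta(\lambda_\omega)=\lambda_\omega w(\omega)$. The sets $S_\lambda$ decrease. They are locally constant outside finitely many $\lambda$, which we ignore when differentiating.

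Define the vector
$$k_\lambda(\omega)=e_\omega+\theta\,\mathbb I_{S_\lambda^c}/\theta(S_\lambda)\quad\text{for }\omega\in S_\lambda,$$
and $k_\lambda(\omega)=0$ otherwise. With primes denoting derivatives in $\lambda$, substituting $S=S_\lambda$ in the formula for $\beta$ gives
$$\mathbb E[k_\lambda(X_1)]=\theta,\qquad k_\lambda(\omega)\cdot w=-g_\lambda'(\omega),\qquad|k_\lambda(\omega)|=g_\lambda(\omega)-\lambda g'_\lambda(\omega)=\frac{\mathbb I_{S_\lambda}(\omega)}{\theta(S_\lambda)}.\tag{4}$$
Now let
$$V(\lambda)=\prod_ig_\lambda(X_i),\qquad\mu_\lambda=\sum_ik_\lambda(X_i)\prod_{j\ne i}g_\lambda(X_j),\qquad m_a=\int_a^1\mu_\lambda\,d\lambda.$$
Then $V(0)=1$, $V(1)=0$, and $V$ is log-concave where it is positive. By (4),
$$\mathbb E[\mu_\lambda]=n(1-\lambda)^{n-1}\theta,\qquad\mu_\lambda\cdot w=-V'(\lambda),\qquad|\mu_\lambda|=nV(\lambda)-\lambda V'(\lambda).$$
In particular, $\mathbb E[m_0]=\theta$ and $m_a\cdot w=V(a)$.

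*Step 2: the divergence, and the definition of $m$.* Let $V^*=\max_\lambda V(\lambda)$. Suppose that $V(a)>0$, and put $I=\int_a^1V\,d\lambda$. Integration by parts gives $|m_a|=(n+1)I+aV(a)$.

Let $u_i=\int_a^1V(\lambda)/g_\lambda(X_i)\,d\lambda$, where we integrate only where $V>0$. Then $m_a(X_i)\ge n\hat\theta(X_i)u_i$. Jensen's inequality for the density $V/I$ gives
$$\sum_i\ln\frac I{u_i}\le\frac1I\int_a^1V\ln V\,d\lambda\le\ln V^*.$$
Consequently,
$$n\,\mathrm{KL}\Big(\hat\theta\,\Big\|\,\frac{m_a}{|m_a|}\Big)\le\sum_i\ln\frac{|m_a|}{nu_i}\le n\ln\frac{|m_a|}{nI}+\ln V^*\le1+\frac{aV(a)}I+\ln V^*.\tag{5}$$

We distinguish three cases.

- If $V^*\ge T$, we declare failure and set $m=0$.
- If $V^*<7$, we set $m=m_0$. Then (5) is at most $1+\ln7<\delta$.
- If $7\le V^*<T$, we let $a$ be the first point where $V=4$, and set $m=m_a/4$.

In the last case, concavity of $\ln V$ gives $V'\le V(\ln4)/a$ after $a$. Hence $V^*-4\le I(\ln4)/a$, and (5) is at most
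$$1+\frac{4\ln4}{V^*-4}+\ln V^*.$$
This expression first decreases and then increases in $V^*$, so it suffices to check the endpoints. At $V^*=7$ it is below 5. At $V^*=T$ it is below $1.01+\delta-\ln2.8<\delta$. Properties 1 and 2 follow.

In all cases, $m\le(1-\frac34\mathbb I_{\{V^*\ge7\}})m_0$. By (3), property 3 therefore follows once we prove that
$$\mathbb E[m_0\mathbb I_{\{V^*\ge7\}}]\ge\tfrac12T\varphi\,\theta.\tag{6}$$

*Step 3: the probability of failure.* Let $\Lambda$ be the first point where $V=T$, with $\Lambda=\infty$ if there is none. For $\lambda<1$, let $\mathbb P_\lambda$ be the law of an i.i.d. sample from $g_\lambda\theta/(1-\lambda)$. We claim that
$$T\varphi\le\int_0^1n(1-\lambda)^{n-1}\,\mathbb P_\lambda(\Lambda\le\lambda)\,d\lambda.\tag{7}$$

Since $V(1)=0$, we have $T\,\mathbb I_{\{\Lambda<\infty\}}=-\int_0^1V'(\lambda)\mathbb I_{\{\Lambda\le\lambda\}}d\lambda$. With $h=-g_\lambda'/g_\lambda$ on $S_\lambda$, symmetry gives
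$$\mathbb E[-V'(\lambda)\mathbb I_{\{\Lambda\le\lambda\}}]=n(1-\lambda)^n\,\mathbb E_\lambda[h(X_1)\mathbb I_{\{\Lambda\le\lambda\}}].$$
By (4), $\lambda h=1/(\theta(S_\lambda)g_\lambda)-1$, so $h$ is a nondecreasing function of $w$. Also, $\mathbb E_\lambda[h(X_1)]=1/(1-\lambda)$. Given $X_2,\dots,X_n$, the indicator of $\{\Lambda\le\lambda\}$ is a nonincreasing function of $w(X_1)$. By Chebyshev's association inequality, the last expectation is thus at most $\mathbb P_\lambda(\Lambda\le\lambda)/(1-\lambda)$. This proves (7).

*Step 4: proof of (6) for $n\ge2$.* Let $H_\lambda$ be the event that, for every $\omega\in S_\lambda$, the sample $(\omega,X_2,\dots,X_n)$ has $V^*\ge7$. This event does not depend on $X_1$, and $k_\lambda(X_1)=0$ unless $X_1\in S_\lambda$. So (4) and symmetry give
$$\mathbb E[\mu_\lambda\mathbb I_{\{V^*\ge7\}}]\ge n(1-\lambda)^{n-1}\,\mathbb P_\lambda(H_\lambda)\,\theta.\tag{8}$$

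Suppose that $\Lambda\le\lambda$ and that $w(X_j)\le w(X_1)$ for some $j\ne1$. We show that $H_\lambda$ occurs. Any $\omega\in S_\lambda$ and all the $X_i$ belong to $S_\Lambda$, where concavity gives $g_{\Lambda/2}\ge(1+g_\Lambda)/2$. Therefore
$$g_{\Lambda/2}(\omega)\ge\tfrac12,\qquad g_{\Lambda/2}(X_j)\ge\tfrac12\sqrt{g_\Lambda(X_1)g_\Lambda(X_j)},\qquad g_{\Lambda/2}(X_i)\ge\sqrt{g_\Lambda(X_i)}\quad(i\ne1,j).$$
The product of these bounds is $\sqrt T/4\ge7$, as required.

By exchangeability, the part of $\{\Lambda\le\lambda\}$ on which $w(X_1)$ is strictly smaller than all other $w(X_j)$ carries at most a fraction $1/n$ of its $\mathbb P_\lambda$-probability. So $\mathbb P_\lambda(H_\lambda)\ge\frac12\mathbb P_\lambda(\Lambda\le\lambda)$. Integrating (8) and using (7) gives (6).

*Step 5: proof of (6) for $n=1$.* Call $\omega$ small if $\max_\lambda g_\lambda(\omega)<7$. Let $\sigma$ be the largest $\lambda_\omega$ of a small outcome, attained at $\omega_0$, with $\sigma=0$ if there is no small outcome. For $\lambda>\sigma$, the vector $\mu_\lambda$ vanishes unless $V^*\ge7$. The left side of (6) is therefore at least $(1-\sigma)\theta$.

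We may assume that $\varphi>0$. Among the outcomes that cause failure, let $\omega_1$ have the largest $w$, and choose $\lambda_1$ with $g_{\lambda_1}(\omega_1)=T$. If $\lambda_1<\sigma$, then
$$g_\sigma(\omega_1)\ge\sigma\big(w(\omega_0)-w(\omega_1)\big)\ge\lambda_1\big(w(\omega_0)-w(\omega_1)\big)=T-g_{\lambda_1}(\omega_0)\ge T-7.$$
So at $\lambda=\max\{\lambda_1,\sigma\}$, every outcome that causes failure has $g_\lambda\ge T-7$. Hence
$$(T-7)\varphi\le\theta\cdot g_\lambda=1-\lambda\le1-\sigma.$$
Since $T-7\ge T/2$, this proves (6). ∎

## Appendix B. Lower Limits for a Binomial Probability

**Proof of Lemma 6.** If $n=0$, take $d=0$. Otherwise, write $L_k$ for the value of $L$ when $K=k$. Then $L_0=0$ and $L_n=e^{-\delta/n}$. If $x\ge L_n$, then $R\le1$ and $d=0$ works again. So assume that $x<L_n$. Since $\mathrm{kl}(a\|y)\le a\ln(a/y)$ for $y\le a$, we have $nL_k\le ke^{-\delta/k}$ for $k\geq1$.

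Let
$$a(y)=\max\{a\in[0,1]:n\,\mathrm{kl}(a\|y)\le\delta\},\qquad\nu(y)=n\big(a(y)-y\big).$$
By joint convexity of $\mathrm{kl}$, both functions are concave. Also, $a$ is nondecreasing, $a(L_k)=k/n$ and $\nu(1)=0$. If $n\ge2$, then $\nu(L_2)$ and $\nu(L_n)$ are both at least $2(1-e^{-4})$, so
$$\nu\ge1.96\quad\text{on }[L_2,L_n].\tag{9}$$

Define $y_s$ by $o(y_s)=e^so(x)$, and let $\nu_s=\nu(y_s)$. By concavity, $\nu(y)/(1-y)$ is nondecreasing. Hence
$$\nu_s\ge\nu_0e^{-s}\quad(s\ge0),\qquad\nu_s\le\nu_0e^{-s}\quad(s\le0).\tag{10}$$

For $y_s\le L_n$, put $\psi(s)=n\,\mathrm{kl}(a(y_s)\|x)$. Since $\frac{d}{du}\mathrm{kl}(a\|y_u)=y_u-a$,
$$\psi(s)=\delta+\int_0^sn\big(a(y_s)-y_u\big)\,du\ \ge\ \delta+\int_0^s\nu_u\,du\tag{11}$$
for either sign of $s$. For $s\ge0$, the same identity also gives $\psi(s)\ge\delta+s\nu_s$. Whenever $a(y_s)\ge x$, Chernoff's bound gives $\mathbb P(R\ge e^s)\le e^{-\psi(s)}$. For $y_s>L_n$, this probability is zero.

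*Case 1: $n=1$ or $x<L_2$.* Take $d=1$. The outcome $K=1$ contributes at most $nx\,o(L_1)/o(x)\le2e^{-\delta}$ to $\mathbb E[R]$. If $n\ge2$, then for $s\ge0$ we apply (9) and Chernoff's bound at the larger of $y_s$ and $L_2$, and obtain
$$\mathbb P(K\ge2,\ R\ge e^s)\le e^{-\delta-1.96s}.$$
So the outcomes $K\ge2$ contribute at most $(1+1/0.96)e^{-\delta}$. In total, $\mathbb E[R]\le5e^{-\delta}$.

*Case 2: $n\ge2$ and $x\ge L_2$.* Now $\nu_0\ge1.96$. Take $d=1-e^{-1/\nu_0}$, so that $d\ge0.744/\nu_0$.

For $s\in[-1/\nu_0,0]$, (10) and (11) give $\psi(s)\ge\delta-1.67>0$. By continuity, $a(y_s)$ therefore stays above $x$ on this interval, and
$$\mathbb P(R\ge1-d)\le e^{1.67-\delta}\le5.4e^{-\delta}.$$

For $u\ge0$ with $y_u\le L_n$, (9) gives $\nu_u-1\ge0.96$. If also $u\le1$, then (9) and (10) give $\nu_u-1\ge0.18\nu_0$. By (11),
$$\mathbb E[(R-1)_+]=\int_0^\infty e^s\,\mathbb P(R>e^s)\,ds\le e^{-\delta}\Big(\frac1{0.18\nu_0}+\frac{e^{-0.18\nu_0}}{0.96}\Big)\le\frac{7.7e^{-\delta}}{\nu_0}\le10.4e^{-\delta}d.$$
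Finally,
$$\mathbb E[(R-1+d)_+]\le d\,\mathbb P(R\ge1-d)+\mathbb E[(R-1)_+]\le16e^{-\delta}d,$$
as claimed. ∎
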